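\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{\bf Compensating Every Input Delay in Slowly Switched Single-Input
Linear Systems: A Decidable Criterion for Mode-Blind LTI Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

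\begin{document}
\maketitle

\begin{abstract}
Averaged predictor feedbacks for switched systems with input delay are linear,
time-invariant, and blind to the switching signal. They are known to work when
the modes are close, and the longer the delay, the closer the modes must be. We
determine which single-input switched linear systems can be stabilized by some
law of this kind for every delay, at a decay rate independent of the delay, when
the dwell time may depend on the delay. The condition is necessary and
sufficient for any number of modes, and it is decidable for algebraic data. It
asks that the modes split into groups, each with one unstable spectrum, that a
linear filter can tell apart, and that a semialgebraic condition hold at
finitely many complex frequencies. If it fails, and finitely many critical
points avoid the imaginary axis, then beyond a finite delay no such law is
stabilizing for any dwell time. In particular, with $p$ measured outputs at most
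$p+1$ different unstable spectra can be accommodated. Under state feedback this
number is attained by modes that are arbitrarily far apart. The law is
constructed by interpolation, and necessity rests on an estimate of
Bloch--Cartan type for zero-free functions.
\end{abstract}

\section{Introduction}

A vehicle that alternates between throttle and brake is a switched system whose
input acts after a delay, and so is a manipulator that alternates between free
and constrained motion. For a single mode, predictor feedback removes the effect
of any delay on the closed-loop spectrum \cite{MO}. For several modes, the
predictor depends on switchings that have not yet occurred, and the controller
must use something else in their place.

Katsanikakis and Bekiaris-Liberis \cite{KB} average the predictor feedbacks of
the individual modes, adapting an idea of Kong for switched delays. With
Bresch-Pietri, they also study the predictor feedback of an average system
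\cite{KBB}. Both laws are linear and time-invariant, and neither reads the
switching signal. We call such laws \emph{mode-blind}. Both are proved to be
stabilizing when the modes are close enough for the given delay. The extension
\cite{KB2} exploits a known dwell time and proves stability under slow
switching, but it keeps the closeness assumption. These works regard that
assumption as inherent, partly because the system may stay forever in a mode
that is not known in advance. This raises the question answered here. Which
systems can be stabilized by a mode-blind law however long the delay is,
provided that the switching is slow enough?

Since constant switching signals are allowed, this is a problem of simultaneous
stabilization. Without delay, two scalar plants are covered by the parity
interlacing test \cite{YBL,VV}, and families that are small compared with the
number of inputs and outputs can be treated by interpolation \cite{VV,GB,Ghosh}.
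The general problem is much harder. Already for three scalar plants, conditions
on the real axis do not suffice \cite{BGMR}, and no test made of rational
operations and sign comparisons exists \cite{BG}; see also \cite{Er}. The delay
margin problem \cite{MM} is a different one, since it concerns a single plant
with an unknown delay. Here the delay is known and the law may depend on it.

We show that the problem has a finite answer when every delay is to be
compensated at a common decay rate. Theorem~\ref{main} gives a necessary and
sufficient condition for any finite family of single-input modes, under state or
output feedback. The condition does not ask the modes to be close. For example,
under state feedback in dimension $n$, any $n+1$ Jordan blocks with distinct
positive eigenvalues can be stabilized together for every delay, whereas $n+2$
of them cannot, however close they are. The positive statements require a dwell
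time that depends on the delay. The negative ones hold for every dwell time,
hence also under arbitrary switching. Laws that are nonlinear, are time-varying,
or read the switching signal are not covered.

The construction builds on the interpolation approach of \cite{VV,GB,Ghosh}. The
harder part is necessity. The characteristic functions of the modes are
zero-free in the right half-plane and satisfy linear relations, which is the
setting of Bloch \cite{Bloch} and Cartan \cite{Cartan}. Cartan conjectured that
a sequence of such relations always splits into relations among functions of
comparable size. This is false on the whole disk \cite{Er96} and true on a
smaller one \cite{EXZ}; see also \cite{Yam}. We need the splitting on the whole
domain, together with rates, and we obtain both from the fast growth that a long
delay forces. The tool is a quantitative form of Bloch's theorem. We prove it by
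a rescaling argument in the spirit of \cite{Zal}, combined with a comparison of
subharmonic limits of the kind surveyed in \cite{Er03}.

Section~\ref{sec2} presents the system, the control laws, the main theorem, and
its proof. Section~\ref{sec3} contains examples and a lower bound on closed-loop
gains, and Section~\ref{sec4} lists what remains open. The Bloch-type estimate
is proved in the Appendix.

\section{Control Design and Stability Analysis}\label{sec2}

\subsection{Switched Linear Systems with Input Delay}

Consider
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\qquad Y(t)=C_{\sigma(t)}X(t),
\end{equation}
where $X\in\R^n$, $U\in\R$, $Y\in\R^p$, and $D>0$. The signal $\sigma$ is
right-continuous and piecewise constant, with values in $L=\{0,\dots,l\}$,
$l\ge1$. It has dwell time $\tau_d$ if its switchings are at least $\tau_d$
apart. State feedback is the case $C_i=\Id$, $p=n$. Set
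\[
d_i=\det(s\Id-A_i),\quad m_i=\frac{d_i}{(s+1)^n},\quad
G_i=C_i(s\Id-A_i)^{-1}B_i,\quad
v_i=d_i\begin{bmatrix}1\\G_i\end{bmatrix},
\]
and let $V=[v_0\ \cdots\ v_l]$, a polynomial matrix. The \emph{unstable
spectrum} of mode $i$ is the set of roots of $d_i$ in $\re s\ge0$, with
multiplicities.

The roots of the last nonzero invariant factor of $V$ are the points where $V$
loses rank. These points and the eigenvalues of the $A_i$ are the \emph{critical
points}. Let $\pi$ be the monic factor of that invariant factor which collects
its roots in $\re s\ge0$. Let $\Lambda$ be a polynomial matrix whose columns are
a basis of $\ker V$ over $\R(s)$. It has no columns if the $v_i$ are
independent. For $I\subset L$, we write $\Lambda_I$ for the rows of $\Lambda$
indexed by $I$, and $w_I$ for the corresponding part of a row $w$.

If a real polynomial matrix $P$ has Smith form $U_1\Sigma U_2$, put
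$P^\dagger=U_2^{-1}\Sigma^\dagger U_1^{-1}$, where $\Sigma^\dagger$ is
$\Sigma^T$ with its nonzero entries inverted. Then $PP^\dagger P=P$, and
$PP^\dagger$ is polynomial. Moreover, $\pi V^\dagger$ has no pole in
$\re s\ge0$.

Finally, $\Cp=\{\re s>0\}$. A function is \emph{real} if
$f(\bar s)=\overline{f(s)}$. The algebra of real, bounded, holomorphic functions
on $\Cp$ is denoted by $\cH$, and a \emph{unit} is an invertible element of
$\cH$.

\subsection{Mode-Blind Laws and the Compensation Condition}

A \emph{law} is a feedback
\begin{equation}\label{law}
U(t)=KY(t)+\int_0^h\big(g(\theta)Y(t-\theta)+g_0(\theta)U(t-\theta)\big)\,d\theta,
\end{equation}
with any $h\ge D$ and real kernels $g,g_0\in L^2(0,h)$. The law of \cite{KB} is
the case
\[
h=D,\quad g=0,\quad K=\frac1{l+1}\sum_iK_ie^{A_iD},\quad
g_0(\theta)=\frac1{l+1}\sum_iK_ie^{A_i\theta}B_i .
\]
Let $\Omega(t)=|X(t)|+\big(\int_{t-h}^t(|Y|^2+U^2)\big)^{1/2}$. A law
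\emph{stabilizes at rate} $\xi>0$ if there are $\rho,\tau_d>0$ such that
\begin{equation}\label{decay}
\Omega(t)\le\rho e^{-\xi t}\Omega(0),\qquad t\ge0,
\end{equation}
for all initial data and all signals with dwell time $\tau_d$. It
\emph{stabilizes} if it does so at some rate. System \eqref{plant} is
\emph{compensable} if there is $\xi>0$ such that, for every $D>0$, some law
stabilizes it at rate $\xi$. This is the property that predictor feedback
provides for a single mode.

With hats denoting Laplace transforms, put $c_0=1-\hat g_0$, $c=-K-\hat g$, and
\begin{equation}\label{chi}
\chi_i=m_i\,(c_0+e^{-sD}cG_i).
\end{equation}
The \emph{characteristic roots} are the zeros of the entire functions
$(s+1)^n\chi_i$, $i\in L$. The row $\chi=(\chi_i)$ equals
$(c_0,e^{-sD}c)V/(s+1)^n$, so that $\chi\Lambda=0$.

Call a set $I\subset L$ \emph{separable} if $\sum_{i\in I}d_i\Lambda_{\{i\}}=0$.
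Equivalently, there is a rational row $(f_0,f)$ such that $f_0+fG_i$ equals $1$
for $i\in I$ and $0$ for $i\notin I$. Thus a linear filter of the plant's input
and output distinguishes the modes in $I$ from the others.

Let $\cR=\R[s]/(\pi)$, a finite-dimensional algebra. The \emph{jet} $[f]\in\cR$
of a real function, holomorphic near the roots of $\pi$, is its remainder modulo
$\pi$. Let $\cR^+$ consist of the jets that are nonzero at all roots of $\pi$
and positive at the real ones. These are exactly the exponentials in $\cR$. For
a partition $\cP$ of $L$ into \emph{groups}, define in $\cR^{l+1}$
\begin{align*}
\cW_*&=\{[\kappa V]:\ \kappa\text{ is a real polynomial row}\},\\
\cJ(\cP)&=\{[w]:\ w\text{ is a real polynomial row with }w_I\Lambda_I=0
\text{ for all }I\in\cP\},\\
\cT(\cP)&=\{u\in(\cR^+)^{l+1}:\ u_i=u_j\text{ whenever $i,j$ are in the same group}\}.
\end{align*}
The first two sets are linear subspaces. The third acts by entrywise
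multiplication and preserves $\cJ(\cP)$. A \emph{chain} is a sequence of
partitions $\cP_0,\dots,\cP_q=\{L\}$, $q\ge0$, each strictly finer than the
next. It determines the closed semialgebraic sets
\begin{equation}\label{rec}
\cW_q=\cW_*,\qquad
\cW_\nu=\overline{\cT(\cP_\nu)\cdot\big(\cW_{\nu+1}\cap\cJ(\cP_\nu)\big)},
\quad \nu=q-1,\dots,0 .
\end{equation}

\medskip
\noindent\textbf{Condition (C).} There is a chain such that
\begin{itemize}
\item[(C1)] every group of $\cP_0$ is separable, and its modes have the same
unstable spectrum;
\item[(C2)] $[b]\in\cW_0$, where $b_i=d_i/d_{\min I}$ for $i\in I\in\cP_0$.
\end{itemize}

\subsection{Stability Statement and Proof}

\begin{theorem}\label{main}
System \eqref{plant} is compensable if and only if Condition (C) holds. If (C)
fails and no critical point lies on the imaginary axis, then there is
$D^*<\infty$ such that for $D>D^*$ no law \eqref{law} stabilizes \eqref{plant},
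at any rate or dwell time. Condition (C) is decidable when the entries of
$A_i,B_i,C_i$ are real algebraic numbers.
\end{theorem}

\begin{remark}
Under a long delay, a law can do two things to the row $\chi$. It can multiply a
separable group by an arbitrarily large unit, and it can then add a correction
that is small enough for the units already chosen. The recursion \eqref{rec}
describes the effect of these two operations at the points where $V$ loses rank,
and the theorem says that nothing else is possible. If $V$ has constant rank in
$\re s\ge0$, then $\cR=\{0\}$ and (C2) is void.
\end{remark}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] The modes of a compensable system have at most $p+1$ different
unstable spectra.
\item[(b)] Let $v_0,\dots,v_l$ be linearly independent over $\R(s)$. The system
is compensable if and only if $v_i(s)\ne0$ for all $i$ and $\re s\ge0$, and
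$0\notin\operatorname{conv}\{v_0(s),\dots,v_l(s)\}$ for all real $s\ge0$.
\item[(c)] If the unstable spectra are pairwise different, the independence in
(b) is necessary for compensability.
\item[(d)] If $p=1$ and at least three of the $G_i$ are different, the system is
compensable if and only if every $A_i$ is Hurwitz.
\end{enumerate}
\end{corollary}

We prove the theorem through six lemmas. The first three give sufficiency, and
the last three give necessity.

\begin{lemma}[reduction to constant modes]\label{frozen}
(a) If a law stabilizes at rate $\xi$, its characteristic roots lie in
$\re s\le-\xi$. If they lie in $\re s<-\xi$, where $\xi\ge0$, the law stabilizes
at a rate larger than $\xi$.

(b) If $c_0\in\cH$ and $c\in\cH^{1\times p}$ make every $\chi_i$ in \eqref{chi}
a unit, then some law stabilizes \eqref{plant}.
\end{lemma}

\begin{proof}
(a) The function $(s+1)^n\chi_i$ is the determinant of
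\[
\mathcal D_i(s)=\begin{bmatrix}s\Id-A_i&-B_ie^{-sD}\\ cC_i&c_0\end{bmatrix}.
\]
A root $z$ therefore gives a solution proportional to $e^{zt}$ for
$\sigma\equiv i$, which proves the first claim.

By the Riemann--Lebesgue lemma, $c_0\to1$ and $\chi_i\to1$ as $|s|\to\infty$ in
any right half-plane. Under the second hypothesis there is thus no root in
$\re s\ge-\xi'$, for some $\xi'>\xi$. On that half-plane $\mathcal D_i^{-1}$ is
bounded and its first $n$ columns are $O(1/|s|)$. For $\sigma\equiv i$ we have
$\mathcal D_i(\hat X,\hat U)=(X(0),0)+\hat f$, where $f$ is supported in $[0,h]$
and $\|f\|_{L^2}=O(\Omega(0))$. By the Paley--Wiener theorem, the $L^2$ norms of
$e^{\xi't}X$ and $e^{\xi't}U$ are $O(\Omega(0))$, and so is that of
$e^{\xi't}\dot X$. Hence $\Omega(t)\le\rho e^{-\xi't}\Omega(0)$ in each mode,
for some $\rho\ge1$. Under switching we get
$\Omega(t)\le\rho^{2+t/\tau_d}e^{-\xi't}\Omega(0)$, and we take $\tau_d$ large.

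(b) Divide $(c_0,c)$ by $\chi_0$. Then $c_0\to1$ at infinity, because $m_0\to1$
and $G_0\to0$. Replace $c_0$ and $c$ by $c_0(s+\eta)$ and
$e^{-\eta D}c(s+\eta)/(1+\eta s)$. As $\eta\downarrow0$, the new $\chi_i$ differs
from $\chi_i(s+\eta)$ by a uniformly small amount, so it is a unit for small
$\eta$. Now $c_0-1$ and $c$ are continuous on $\re s\ge0$ and vanish at
infinity. They are therefore uniform limits of real polynomials in $1/(s+1)$
without constant term, and hence of Laplace transforms of bounded, compactly
supported kernels. The units form an open set, so (a) applies to a close enough
approximation.
\end{proof}

By (b), the negative statements in Theorem~\ref{main} also cover every
controller with a coprime factorization over $\cH$, and in particular every
finite-dimensional LTI controller.

In the next two lemmas, $D$ is fixed and no critical point lies on the imaginary
axis. Choose an integer $r\ge0$ such that $(s+1)^{n-r}V^\dagger$ is proper, and
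put $E(s)=e^{-sD}(s+1)^{-r}$. Write $f\equiv g$ if $(f-g)/E$ is bounded for
large $|s|$ in $\Cp$.

\begin{lemma}[interpolation]\label{interp}
Let $f_\infty$ be real and holomorphic near $s=\infty$, and let $y\in\cR$. There
is $f\in\cH$ with $f\equiv f_\infty$ and $[f]=y$.
\end{lemma}

\begin{proof}
Subtracting a constant, we may assume $f_\infty(\infty)=0$. Integrating over a
large circle, set
\[
f_1(s)=\frac{1}{2\pi\mathrm i}\oint f_\infty(\lambda)\,
\frac{1-E(s)/E(\lambda)}{s-\lambda}\,d\lambda ,
\]
where $\pi$ in the prefactor is the usual number. This function is real and
holomorphic for $s\ne-1$. Outside the circle it equals
$f_\infty(s)+E(s)O(1/|s|)$, by Cauchy's formula. Since $[E]$ is invertible, we
can correct the jet by adding $EP/(s+1)^{\deg\pi}$, with $P$ a real polynomial
of degree less than $\deg\pi$.
\end{proof}

\begin{lemma}[control design]\label{design}
If no critical point lies on the imaginary axis and (C) holds, then for every
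$D>0$ some law stabilizes \eqref{plant}.
\end{lemma}

\begin{proof}
Take the chain given by (C). Let $\cA_\nu$ be the set of jets of rows $\chi$ of
units such that $\chi_i\equiv m_i$ for all $i$, and $\chi_I\Lambda_I=0$ for all
$I\in\cP_\nu$. Clearly $\cA_\nu\subset\cA_{\nu+1}$. Lemma~\ref{interp} gives
three further properties.

First, $[b]\in\cA_0$. For $I\in\cP_0$ take $f\equiv\log m_{\min I}$ with
$[f]=0$, where the logarithm vanishes at infinity, and put $\chi_i=e^fb_i$ for
$i\in I$. By (C1), these functions are units and $\chi_I\Lambda_I=0$.

Second, $\cA_\nu$ is invariant under $\cT(\cP_\nu)$. Indeed, we may multiply the
entries of $\chi$ in one group by $e^f$, where $f\equiv0$ has any prescribed
jet.

Third, if $y\in\cA_\nu$, then $y+y'\in\cA_\nu$ for all small
$y'\in\cJ(\cP_\nu)$. To see this, choose polynomial rows $w$, as in the
definition of $\cJ(\cP_\nu)$, whose jets form a basis of that space. For each of
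them take $f\equiv0$ with $[f]=[(s+1)^{\deg w}]$. The row $fw/(s+1)^{\deg w}$ is
bounded, is $\equiv0$, has jet $[w]$, and satisfies the relations of $\cP_\nu$.
Adding a small combination of these rows to $\chi$ leaves its entries units.

By (C2), $\cA_0$ meets $\cW_0$. Suppose that $\cA_\nu$ meets $\cW_\nu$, with
$\nu<q$. Since $\cW_\nu\subset\cJ(\cP_\nu)$, the third property shows that
$\cA_\nu$ meets the set under the closure in \eqref{rec}. By the second
property, $\cA_\nu$ meets $\cW_{\nu+1}$, and hence so does $\cA_{\nu+1}$. We
arrive at a row $\chi$ of units with $\chi_i\equiv m_i$, $\chi\Lambda=0$, and
$[\chi]=[\kappa_*V]$ for a polynomial row $\kappa_*$.

Choose a row $\kappa_1\equiv(1,0,\dots,0)$ over $\cH$ with
$[\kappa_1]=[(s+1)^n\kappa_*]$, and define
\begin{equation}\label{controller}
e=\chi-\frac{\kappa_1V}{(s+1)^n},\qquad \kappa=\kappa_1+(s+1)^n\,eV^\dagger .
\end{equation}
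Since $e\Lambda=0$, the row $e$ lies in the row space of $V$. Thus
$eV^\dagger V=e$ and $\kappa V=(s+1)^n\chi$. Since $[e]=0$, the row $\kappa$ is
holomorphic in $\Cp$ and bounded on bounded sets. Since $e\equiv0$, the choice
of $r$ gives $\kappa-(1,0,\dots,0)=O(|e^{-sD}|)$ at infinity. Therefore
$\kappa=(c_0,e^{-sD}c)$ with $c_0$ and $c$ over $\cH$, and
Lemma~\ref{frozen}(b) applies.
\end{proof}

We turn to necessity. Suppose that $D_k\to\infty$ and that a stabilizing law is
given for each $D_k$. We suppress the index $k$. Limits and the symbols $O$ and
$o$ refer to a fixed free ultrafilter on the indices. Thus every nonnegative
sequence either is $O(1)$ or tends to infinity, and every locally bounded
sequence of holomorphic functions converges. The letter $C$ without a subscript
denotes constants independent of $k$. Given a sequence $T\ge1$, a nonnegative
sequence $x$ is \emph{$T$-negligible} if $T^{-1}\log x\to-\infty$. This property
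survives taking positive powers and multiplying by $e^{O(T)}$.

By Lemma~\ref{frozen}, $\phi_i=\log\chi_i$ has a branch in $\cH$ that vanishes
at infinity. Fix $x_0\ge1$ larger than the real parts of all eigenvalues. Put
$s_0=2x_0+2$, and identify $\Cp$ with the unit disk by $\zeta=(s-s_0)/(s+s_0)$.
The disk $\cK=\{|\zeta|\le1/32\}$ lies in $\re s\ge x_0+1$. For nonempty
$J\subset L$ and integers $\alpha\ge1$, set
\[
\Phi_J=\max_{i,j\in J}|\phi_i-\phi_j|,\qquad
\|J\|_\alpha=\sup_{|\zeta|<1}\,(1-|\zeta|)^\alpha\,\Phi_J(\zeta).
\]

\begin{lemma}[effect of the delay]\label{delay}
(a) If $\|J\|_\alpha=O(1)$, then for $i,j\in J$ the function $d_i/d_j$ has no
zero or pole in $\Cp$, and $\chi_i/\chi_j\to d_i/d_j$ locally uniformly there.

(b) If $\|J\|_\alpha\to\infty$, then $\Phi_J=o(\|J\|_\alpha)$ on compact sets,
and $\|J\|_{\alpha+1}=o(\|J\|_\alpha)$.
\end{lemma}

\begin{proof}
On $\re s\ge x_0$ let $\psi=\phi_i-\phi_j-\log(d_i/d_j)$, which is bounded and
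vanishes at infinity. By \eqref{chi},
\[
e^\psi-1=e^{-sD}c\,(G_i-G_j)\,m_j/\chi_j ,
\]
so $e^{sD}\psi$ is bounded there for each $k$. Since
$1-|\zeta|\ge2s_0\re s/|s+s_0|^2$, on the line $\re s=x_0$ we have
$|\psi|\le C(1+\|J\|_\alpha)|s+s_0|^{2\alpha}$. The maximum principle for
$e^{(s-x_0)D}\psi/(s+s_0)^{2\alpha}$ yields
\[
\max_\cK|\psi|\le C(1+\|J\|_\alpha)\,e^{-D}.
\]
In case (a), $\phi_i-\phi_j$ converges locally uniformly in $\Cp$. The
exponential of the limit equals $d_i/d_j$ on $\cK$, and hence everywhere. In
case (b), $(\phi_i-\phi_j)/\|J\|_\alpha$ converges locally uniformly to a
function that vanishes on $\cK$, and hence everywhere. The last claim follows
because the additional factor $1-|\zeta|$ is small outside a large compact set.
\end{proof}

For a sequence $T\ge1$, let $\cP(T)$ be the partition in which $i$ and $j$ share
a group when $\|\{i,j\}\|_\alpha=O(T)$ for some $\alpha$. This is an equivalence
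relation, and within a group $\phi_i-\phi_j=O(T)$ on compact sets. Put
$H_I=\chi_I\Lambda_I/\chi_{\min I}$.

\begin{lemma}[splitting of the relations]\label{split}
For every $I\in\cP(T)$, the sequence $\max_\cK|H_I|$ is $T$-negligible.
\end{lemma}

\begin{proof}
We treat one column of $\Lambda$ at a time. Dividing it by a constant and a
power of $s+1$, we obtain fixed functions $a_i$ with $|a_i|\le1$ on $\Cp$ and
$\sum_ia_i\chi_i=0$. For nonempty $J\subset L$ put
\[
F_J=\sum_{i\in J}a_i\chi_i/\chi_{\min J},\qquad
N_J=-\log\max_\cK|F_J|\in(-\infty,\infty].
\]
Call $J$ \emph{null} if $N_J/(T+\|J\|_\alpha)\to\infty$ for some $\alpha$. The
set $L$ is null. We claim that a null set that is not contained in a group is a
disjoint union of two null sets. Granting this, $L$ splits into null sets $J$,
each inside a group. For a group $I$, the function $F_I$ is then the sum of the
terms $F_J\chi_{\min J}/\chi_{\min I}$ with $J\subset I$. All of them are
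$T$-negligible on $\cK$, and the lemma follows.

To prove the claim, let $J$ be null with exponent $\alpha$ and not contained in
a group. Then $\|J\|_{\alpha'}/T\to\infty$ for every $\alpha'$. Put
$S=\|J\|_\alpha$, so that $N_J/S\to\infty$, and
\[
M(x)=\max_{|\zeta|\le x}\Phi_J\le S(1-x)^{-\alpha}.
\]
Let $R=1-\epsilon\le1$ be the largest radius such that $|F_J|\le1$ for
$|\zeta|<R$. If $\epsilon>0$, apply the three circles theorem to $F_J$ with the
radii $1/32$, $R$, and $1-\epsilon/2$. The inner circle has weight at least
$\epsilon/(2\log32)\ge\epsilon/7$, and therefore
\begin{equation}\label{grow}
M(1-\epsilon/2)\ge\epsilon N_J/7-\log|J| .
\end{equation}
The left-hand side is at most $S(2/\epsilon)^\alpha$, so $\epsilon\to0$.

Let $j=\min J$. Replacing $a_j$ by $a_j-F_J$ gives an exact relation among the
functions $e^{\phi_i-\phi_j}$, $i\in J$, with coefficients bounded by $2$ on
$|\zeta|<R$. Up to sign, each of its proper subsums equals
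$F_{J'}\chi_{\min J'}/\chi_j$ for a nonempty $J'\subset J\setminus\{j\}$. We
halve the coefficients and apply Proposition~\ref{bloch} to get
\begin{equation}\label{useB}
(R-|\zeta|)^{14}\,\Phi_J(\zeta)\le CQ,\qquad
Q=1+\max_\cK\Phi_J+\max_{J'}\max\{N_{J'},0\},
\end{equation}
for $|\zeta|<R$, where $Q=\infty$ is allowed.

We next show that
\begin{equation}\label{norm}
\|J\|_{\alpha'}\le CQ\qquad\text{for }\alpha'=8\alpha+22 .
\end{equation}
Where $1-|\zeta|\ge2\epsilon$, we have $R-|\zeta|\ge(1-|\zeta|)/2$, and
\eqref{useB} gives the required bound. Elsewhere,
$(1-|\zeta|)^{\alpha'}\Phi_J\le S(2\epsilon)^{7\alpha+22}$, which is $O(1)$ if
$\epsilon S\le1$. Suppose that $\epsilon S>1$. Then \eqref{grow} gives
$M(1-\epsilon/2)\ge\epsilon S$. The function $\log M$ is nondecreasing and
convex in $\log x$. For the radii $1-2\epsilon$, $1-\epsilon/2$, and
$1-\epsilon/4$, the weight of the inner one tends to $1/7$, so it exceeds $1/8$.
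Using \eqref{useB} on the inner circle, we find
\[
(\epsilon S)^8\le M(1-2\epsilon)\,M(1-\epsilon/4)^7
\le CQ\,\epsilon^{-14}\,S^7(4/\epsilon)^{7\alpha}.
\]
Hence $S\epsilon^{7\alpha+22}\le CQ$, which proves \eqref{norm}.

Put $S'=\|J\|_{\alpha'}\le S$. By Lemma~\ref{delay}(b),
$1+\max_\cK\Phi_J=o(S')$. So \eqref{norm} gives a nonempty
$J'\subset J\setminus\{j\}$ with $N_{J'}\ge S'/C$. Since
$F_{J\setminus J'}=F_J-F_{J'}\chi_{\min J'}/\chi_j$ and $N_J/S'\to\infty$, we
also have $N_{J\setminus J'}\ge S'/(2C)$. Finally,
$T+\|J\|_{\alpha'+1}=o(S')$, again by Lemma~\ref{delay}(b). Thus $J'$ and
$J\setminus J'$ are null.
\end{proof}

The last lemma uses the \L{}ojasiewicz inequality in the following form
\cite[Theorem~2.6.6 and Proposition~2.6.2]{BCR}. If $\mathcal X$ and
$\mathcal Y$ are closed semialgebraic subsets of a Euclidean space with a common
point, there are $C,\mu,\mu'>0$ such that, for all $y$,
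\begin{equation}\label{loj}
\dist(y,\mathcal X\cap\mathcal Y)^{\mu}\le C(1+|y|)^{\mu'}
\big(\dist(y,\mathcal X)+\dist(y,\mathcal Y)\big).
\end{equation}

\begin{lemma}[construction of the chain]\label{chain}
If no critical point lies on the imaginary axis and stabilizing laws exist for a
sequence of delays $D_k\to\infty$, then (C) holds.
\end{lemma}

\begin{proof}
\emph{Step 1: the scales.} Put $T_0=1$. Given $T_\nu$, let $\cP_\nu=\cP(T_\nu)$,
and stop if $\cP_\nu=\{L\}$. Otherwise put
\[
N=-\log\max_{I\in\cP_\nu}\max_\cK|H_I| .
\]
Lemma~\ref{split} gives $N/T_\nu\to\infty$. There are $i,j$ in different groups
with $\|\{i,j\}\|_\alpha=O(N)$ for some $\alpha$. This is clear if $N=\infty$.
If $N$ is finite and there were no such pair, we would have $\cP(N)=\cP_\nu$,
and Lemma~\ref{split} with $T=N$ would give $N/N\to\infty$.

Set $T_{\nu+1}=T_\nu+\|\{i,j\}\|_{\alpha+1}$. Then $\cP(T_{\nu+1})$ is strictly
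coarser than $\cP_\nu$, and $T_{\nu+1}=o(N)$ by Lemma~\ref{delay}(b). The
process therefore ends and produces a chain. For $I\in\cP_\nu$ we have
$|H_I|\le e^{O(T_\nu)}$ on compact sets. By the three circles theorem,
\begin{equation}\label{negl}
|H_I|\text{ is $T_{\nu+1}$-negligible on every compact subset of }\Cp,
\qquad I\in\cP_\nu,\ \nu<q .
\end{equation}

\emph{Step 2: condition (C1).} Let $I\in\cP_0$. By Lemma~\ref{delay}(a), the
modes in $I$ have the same unstable spectrum, and $\chi_i/\chi_{\min I}\to b_i$
for $i\in I$. By Lemma~\ref{split}, $H_I\to0$ on $\cK$. Hence $b_I\Lambda_I=0$,
which says that $I$ is separable.

\emph{Step 3: condition (C2).} Let $y^\nu$ be the jet of the row with entries
$\chi_i/\chi_{\min I}$, $i\in I\in\cP_\nu$. For $\nu<q$ and $I\in\cP_\nu$, write
$w=\chi_I/\chi_{\min I}$ as
\[
w=w\,(\Id-\Lambda_I\Lambda_I^\dagger)+H_I\Lambda_I^\dagger .
\]
The rows of $\Id-\Lambda_I\Lambda_I^\dagger$ are polynomial and are annihilated
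by $\Lambda_I$. The last term is holomorphic, since it equals
$w\Lambda_I\Lambda_I^\dagger$. Its jet is $T_{\nu+1}$-negligible, by
\eqref{negl} and Cauchy's formula on small circles around the roots of $\pi$. It
follows that $\dist(y^\nu,\cJ(\cP_\nu))$ is $T_{\nu+1}$-negligible.

We show by downward induction that $\dist(y^\nu,\cW_\nu)$ is $T_\nu$-negligible.
For $\nu=q$ it is zero, by \eqref{chi}. For $\nu<q$ we have $y^{\nu+1}=uy^\nu$
with $u\in\cT(\cP_\nu)$. The entries of $u$, $u^{-1}$, and $y^{\nu+1}$ are jets
of ratios $\chi_i/\chi_j$ within groups of $\cP_{\nu+1}$, so their norms are at
most $e^{O(T_{\nu+1})}$. The distances from $y^{\nu+1}$ to $\cJ(\cP_\nu)$ and to
$\cW_{\nu+1}$ are therefore both $T_{\nu+1}$-negligible. Both sets contain $0$,
so by \eqref{loj} the distance to their intersection is $T_{\nu+1}$-negligible
too. Multiplying by $u^{-1}$ and using \eqref{rec} and $T_\nu\le T_{\nu+1}$
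completes the induction.

Finally, $y^0\to[b]$ and $\cW_0$ is closed, so $[b]\in\cW_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The second statement is Lemma~\ref{chain}. For the first, take $\xi>0$ so small
that no critical point has real part in $[-\xi,0)$, and consider the shifted
system with matrices $A_i+\xi\Id$. It has no critical point on the imaginary
axis. Its matrix $V$, its polynomial $\pi$, and its unstable spectra are
translates of the original ones, so it satisfies (C) exactly when \eqref{plant}
does. The map
\[
(c_0,c)\mapsto\big(c_0(\cdot-\xi),\ e^{\xi D}c(\cdot-\xi)\big)
\]
is a bijection between the laws for the two systems, and it translates the
characteristic roots by $\xi$.

If (C) holds, Lemma~\ref{design} for the shifted system gives, for every $D$, a
law for \eqref{plant} with all roots in $\re s<-\xi$. By Lemma~\ref{frozen}(a),
system \eqref{plant} is compensable. Conversely, if \eqref{plant} is
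compensable, take $\xi$ also smaller than the common rate. The shifted system
can then be stabilized for every $D$, and Lemma~\ref{chain} gives (C).

For algebraic data, $\pi$, $\Lambda$, and bases of $\cW_*$ and $\cJ(\cP)$ can be
computed exactly. There are finitely many chains. For each of them, (C1) and
(C2) are first-order sentences over the reals with algebraic coefficients, and
these are decidable \cite{Tarski}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $I\in\cP_0$, the row equal to $(d_i)$ on $I$ and to zero elsewhere lies in
the row space of $V$. These rows are independent, so $\cP_0$ has at most
$\operatorname{rank}V\le p+1$ groups. This proves (a). In (c) the groups are
singletons, so $\operatorname{rank}V=l+1$.

(b) For a stabilizing law, $\chi_i$ has no zero in $\re s\ge0$ and is positive
on $[0,\infty)$. This gives necessity. Conversely, at each root $z$ of $\pi$ the
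conditions provide a constant row $\kappa_z$ with $\kappa_zv_i(z)\ne0$ for all
$i$. For real $z$ it can be taken real, with all these numbers positive.
Interpolating the $\kappa_z$ symmetrically, we find an element of $\cW_*$ with
all entries in $\cR^+$. Take $q=1$ and let $\cP_0$ consist of singletons. Then
$\cJ(\cP_0)=\cR^{l+1}$ and $[b]=(1,\dots,1)\in\cW_0$.

(d) If all $A_i$ are Hurwitz, take $U=0$. Conversely, assume (C). A nonempty
proper separable set would force the $G_i$ to take only two values, so $q=0$ and
$[b]=[\kappa_*V]$ for a polynomial row $\kappa_*$. The rational row
$(f_0,f)=\kappa_*+(b-\kappa_*V)V^\dagger$ has no pole in $\re s\ge0$ and
satisfies $(f_0,f)V=b$. This means that $f_0+fG_i=1/d_0$ for all $i$. Hence
$f=0$ and $d_0$ is Hurwitz. By (C1), so is every $d_i$.
\end{proof}

\section{Illustrative Examples}\label{sec3}

\emph{The example of \cite{KB}.} For its two modes, the last two entries of
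$v_i$ are $(1,\ s-2)$ and $1.02\,(1.1,\ s-2.3)$. The vectors $v_i$ are thus
independent, and their second entries are positive constants. By
Corollary~\ref{cor}(b), the system is compensable. The similarity of the two
modes plays no role in this argument.

\emph{The threshold $n+1$.} Let $A_i$ be the $n\times n$ upper Jordan block with
eigenvalue $\lambda_i>0$, where the $\lambda_i$ are distinct. Let
$B_i=(0,\dots,0,1)^T$ and $C_i=\Id$. Then
\[
v_i=\big((s-\lambda_i)^n,\ 1,\ s-\lambda_i,\ \dots,\ (s-\lambda_i)^{n-1}\big)^T,
\]
so $V$ is a Vandermonde matrix up to the order of its rows, and it has constant
rank. Any $n+1$ such modes are compensable, however far apart they are. For
$n+2$ modes, however close, there is a finite delay beyond which no law
stabilizes.

\emph{A dependent family that needs an intermediate partition.} Let $n=1$,
$p=3$, and $B_i=1$. With $e_1,e_2,e_3$ the standard basis of $\R^3$, take
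\[
(A_0,\dots,A_4)=(1,2,2,3,3),\qquad
(C_0,\dots,C_4)=(e_1,\ e_1+e_2,\ e_2,\ e_1+e_3,\ e_3).
\]
The only relation is $v_1-v_2=v_3-v_4$. Here $\pi=s-1$, $\cR=\R$, and
$\cW_*=\{y:\ y_0=y_1-y_2=y_3-y_4\}$. Condition (C1) forces
$\cP_0=\{\{0\},\{1,2\},\{3,4\}\}$, so that
$\cJ(\cP_0)=\{y:\ y_1=y_2,\ y_3=y_4\}$ and $[b]=(1,1,1,1,1)$. With $q=1$, every
point of $\cW_0$ has $y_0=0$, and (C2) fails. Now take $q=2$ and
$\cP_1=\{\{0\},\{1,2,3,4\}\}$. The point $(\eta,1+\eta,1,1+\eta,1)$ lies in
$\cW_*\cap\cJ(\cP_1)$. Dividing its first entry by $\eta$ and letting
$\eta\downarrow0$ shows that $[b]\in\cW_1\cap\cJ(\cP_0)\subset\cW_0$. The system
is compensable.

\emph{The imaginary axis.} Three integrators with distinct positive input gains
are not compensable, by Corollary~\ref{cor}(d). A small enough gain nevertheless
stabilizes them for any given delay. So the hypothesis in the second statement
of Theorem~\ref{main} cannot be dropped.

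\emph{The cost of distant modes.} When two modes have different eigenvalues in
$\Cp$, every stabilizing law has very large closed-loop gains.

\begin{proposition}\label{cost}
Let $d_i/d_j$ have a zero or a pole at $z\in\Cp$. There is $\eta>0$ such that,
for all large $D$, every stabilizing law satisfies
\[
\Gamma:=\sup_{\Cp}\big|\log|\chi_i/\chi_j|\big|\ \ge\ \eta\,e^{D\re z}/D .
\]
\end{proposition}

\begin{proof}
Let $\phi=\log(\chi_i/\chi_j)$. Since $|\re\phi|\le\Gamma$, we have
$|\phi'(s)|\le2\Gamma/\re s$. The function $f=d_i'/d_i-d_j'/d_j$ has simple
poles, one of them at $z$. Let $\beta$ be the product of the factors
$(s-z')/(s+1)$ over its poles $z'$, and put $\Psi=\beta(\phi'-f)$. Then $\Psi$
is holomorphic in $\Cp$, and $\Psi(z)$ is a nonzero number that does not depend
on the law or on $D$. On $\re s=1/D$ we have $|\Psi|\le C(1+\Gamma D)$.
Moreover, $\phi'-f=\psi'$ for the function $\psi$ in the proof of
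Lemma~\ref{delay}, so Cauchy's estimate shows that $e^{sD}\Psi$ is bounded on
$\re s\ge1/D$. The maximum principle gives
$|\Psi(z)|\le C(1+\Gamma D)e^{1-D\re z}$.
\end{proof}

The ratio $\chi_i/\chi_j$ is a combination, with fixed stable coefficients, of
the closed-loop transfer functions $c_0/\chi_j$ and $e^{-sD}c/\chi_j$. In one of
the two modes, the gain of these functions must therefore grow doubly
exponentially with the delay.

\section{Conclusions and Discussion}\label{sec4}

We characterized the single-input switched linear systems for which, under
sufficiently slow switching, mode-blind LTI feedback compensates every input
delay at a common decay rate. The criterion is algebraic and decidable, and it
does not require the modes to be close. It limits the number of different
unstable spectra to $p+1$. Proposition~\ref{cost} shows that stabilizing modes
with different eigenvalues in $\Cp$ requires very large gains when the delay is
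long. This gives a practical reason for closeness assumptions such as that of
\cite{KB}, even where stabilization is possible without them.

Several questions remain. We have not estimated the dwell time that the design
needs, nor the delay $D^*$ when (C) fails. If a critical point lies on the
imaginary axis, we have not characterized stabilization at a rate that may tend
to zero as the delay grows. With several inputs, the characteristic functions
also satisfy nonlinear relations, and the design of Lemma~\ref{design} does not
carry over directly.

\appendix
\section{Appendix}

Recall that $\cK=\{|\zeta|\le1/32\}$.

\begin{proposition}\label{bloch}
Let $J$ be a finite set with at least two elements, and let $1/2\le R\le1$. Let
$a_i,\phi_i$, $i\in J$, be holomorphic in $|\zeta|<R$. Assume that $|a_i|\le1$,
that one of the $\phi_i$ is identically zero, and that
$\sum_ia_ie^{\phi_i}=0$. Put $\Phi=\max_{i,j}|\phi_i-\phi_j|$. Suppose that
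$Q\ge1$, that $\Phi\le Q$ on $\cK$, and that
\[
\max_\cK\Big|\sum_{i\in J'}a_ie^{\phi_i}\Big|\ge e^{-Q}
\qquad\text{for every nonempty }J'\subsetneq J .
\]
Then $(R-|\zeta|)^{14}\Phi(\zeta)\le CQ$ for $|\zeta|<R$, where $C$ depends only
on $|J|$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of examples with
$Q^{-1}\sup(R-|\zeta|)^{14}\Phi\to\infty$. We pass to subsequences freely.
Decreasing each $R$ slightly, we may assume that $R\ge1/3$ and that all the
functions are holomorphic on the closed disk. The supremum is then attained at a
point $\zeta_0$. With $\delta=R-|\zeta_0|$ and $M=\Phi(\zeta_0)$, we have
\begin{equation}\label{peak}
\frac{M\delta^{14}}{Q}\to\infty,\qquad
\Phi(\zeta)\le M\Big(\frac{\delta}{R-|\zeta|}\Big)^{14}.
\end{equation}
Suppose that $\delta$ stays away from zero. Then the functions $\phi_i/M$ are
locally bounded in the limiting disk and tend to zero on $\cK$. By Vitali's
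theorem they tend to zero at $\zeta_0$, contrary to $\Phi(\zeta_0)=M$. Hence
$\delta\to0$.

Rotate so that $\zeta_0>0$, and put $\zeta=R-\delta w$. In the variable $w$ the
disks exhaust the half-plane $\re w>0$. By \eqref{peak}, $\phi_i/M$ converges
locally uniformly to a function $\psi_i$ with $|\psi_i(w)|\le(\re w)^{-14}$.
Divide $J$ into classes on which the $\psi_i$ coincide. There are at least two
classes, because $\max_{i,j}|\psi_i(1)-\psi_j(1)|=1$. For a class $J'$, fix
$j\in J'$ and put
\[
F=\sum_{i\in J'}a_ie^{\phi_i-\phi_j}.
\]
We claim that $M^{-1}\log|F|\to0$ in $L^1$ on the disk $|w-1|\le1/8$.

Let $\delta_\mu=\min\{R,(10/9)^\mu\delta\}$, and let $\bar\mu$ be the first
index with $\delta_\mu=R$. Let $\Delta_\mu$ be the closed disk in the
$\zeta$-plane with center $R-\delta_\mu$ and radius $\delta_\mu/8$. Write
$2\Delta_\mu$ and $4\Delta_\mu$ for its concentric enlargements. Then
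$\Delta_0=\{|w-1|\le1/8\}$, $\Delta_{\mu+1}\subset2\Delta_\mu$, and
$\cK\subset\Delta_{\bar\mu}$. Set
\[
y_\mu=\max_{\Delta_\mu}\log|F|,\qquad
\beta_\mu=\max_{i\in J'}\max_{4\Delta_\mu}|\phi_i-\phi_j| .
\]
The three circles theorem gives
$y_{\mu+1}\le\frac12(y_\mu+\log|J|+\beta_\mu)$, and the hypotheses give
$y_{\bar\mu}\ge-2Q$. Therefore
\begin{equation}\label{iter}
y_0\ge-2^{\bar\mu}\,(2Q+\log|J|)-\sum_{\mu<\bar\mu}2^\mu\beta_\mu .
\end{equation}
Since $(10/9)^7>2$, we have $2^{\bar\mu}\le2\delta^{-7}$, so the first term is
$o(M)$ by \eqref{peak}. On $4\Delta_\mu$ we have $R-|\zeta|\ge\delta_\mu/2$, so
\eqref{peak} also gives $\beta_\mu\le2^{14}4^{-\mu}M$ for $\mu<\bar\mu$. For
each fixed $\mu$ we have $\beta_\mu=o(M)$, because the $\psi_i$ coincide on
$J'$. By dominated convergence, the sum in \eqref{iter} is $o(M)$.

Thus the subharmonic function $M^{-1}\log|F|$ is at most $o(1)$ on $4\Delta_0$,
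and at least $-o(1)$ at some point $w_*\in\Delta_0$. The disk $|w-w_*|\le1/4$
contains $\Delta_0$ and is contained in $4\Delta_0$. The sub-mean inequality on
this disk proves the claim.

Along a subsequence, $M^{-1}\log|F|\to0$ almost everywhere on $|w-1|\le1/8$, for
every class. For $i,j$ in different classes, $\psi_i-\psi_j$ is not identically
zero and tends to zero as $\re w\to\infty$. It is therefore not constant, and
$\re\psi_i\ne\re\psi_j$ almost everywhere. Choose a point $w$ at which all these
statements hold. There the class sums $Fe^{\phi_j}$ have moduli
$\exp\big(M(\re\psi_j(w)+o(1))\big)$, with pairwise different exponents. One of
them dominates all the others, so they cannot add up to zero. This contradiction
completes the proof.
\end{proof}

\end{document}
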